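\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}[#1]}
\newcommand{\ber}{\mathrm{BER}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\berhat}{\widehat{\ber^*}}
\newcommand{\auchat}{\widetilde{\auc^*}}
\newcommand{\clean}{\bm{\eta}}
\newcommand{\fit}{\widehat{\bm{\eta}}}
\DeclareMathOperator{\clip}{clip}

\title{Bayes-Optimal BER and AUC from Corrupted Soft Labels:\\
A Short Proof and a Faster Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
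\maketitle

\begin{abstract}
The best balanced error rate (BER) and the best area under the ROC curve
(AUC) that a task allows are useful references for judging a classifier.
Ushio, Ishida and Sugiyama recently proved that isotonic regression yields
estimates of both from hard labels and corrupted soft labels.
Their proof first recovers the clean soft labels in mean square, which
requires an oracle inequality obtained by chaining.
We show that this step is unnecessary.
\textbf{(i) Proof.}
We derive their error bounds, with and without additive noise, from the
first-order conditions of isotonic regression and Hoeffding's inequalities.
\textbf{(ii) Rate.}
For the same estimators and under the same assumptions, the argument gives
explicit constants and improves the rate from $n^{-1/3}$ to $n^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A test score is easier to interpret when we know the best score that any
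model could reach. Consider a random pair
$(x,y)\in\mathcal X\times\{0,1\}$ with class posterior
$\eta(x)\coloneqq\Prob(y=1\mid x)$ and class prior
$\theta\coloneqq\Prob(y=1)\in(0,1)$. For a classifier
$h\colon\mathcal X\to\{0,1\}$ and a scoring function
$g\colon\mathcal X\to\mathbb R$, let
\begin{align*}
  \ber(h)&\coloneqq\tfrac12\Prob(h(x)=0\mid y=1)
                  +\tfrac12\Prob(h(x)=1\mid y=0),\\
  \auc(g)&\coloneqq\Prob(g(x_+)>g(x_-))+\tfrac12\Prob(g(x_+)=g(x_-)),
\end{align*}
where $x_+$ and $x_-$ are independent draws from the positive and negative
classes. Our targets are the \emph{Bayes-optimal} values
$\ber^*\coloneqq\inf_h\ber(h)$ and $\auc^*\coloneqq\sup_g\auc(g)$.

\citet{ishida2023} estimated the Bayes error from \emph{soft labels}
$\eta_i=\eta(x_i)$, and \citet{ushio2025} used isotonic regression to cope
with an unknown increasing distortion of these labels.
\citet{ushio2026} carried the method over to BER and AUC. Their main
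theorem, given in a noiseless and a noisy version in their Section~3,
bounds the estimation error with probability at least $1-\delta$ by a
constant times
\begin{equation}
  \label{eq:original}
  \frac{1}{\theta(1-\theta)}
  \left(\rho+\frac{1}{n^{1/3}}+\sqrt{\frac{\log(5/\delta)}{n}}\right).
\end{equation}
Here $\rho$ measures the additive noise and is zero in the noiseless
version.\footnote{For BER they write $\min\{\theta,1-\theta\}$ in place of
$\theta(1-\theta)$. The two differ by a factor of at most $2$.}
Theirs is the only proof we know of. It bounds the mean squared distance
between the fitted and clean soft labels by a sharp oracle inequality,
which in turn rests on a metric entropy bound for monotone sequences and
Dudley's chaining \citep[Appendix~C.1]{ushio2025}. The term $n^{-1/3}$
comes from this step. The estimated prior is then handled by Bernstein's
inequality, with separate arguments for small and large $n$.

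Isotonic regression also has a well-known description in terms of
thresholds. It computes the ROC convex hull \citep{fawcett2007} and is
optimal for all regular proper scoring rules at once \citep{brummer2013}.
\citet{gao2017}, \citet{hu2024} and \citet{gopalan2025} used properties of
this kind to obtain guarantees for the calibrated predictor. Closest to our
result, \citet[Proposition~2]{hajek2022} showed that the concavified
empirical ROC curve of likelihood-ratio observations converges at rate
$n^{-1/2}$ in the L\'evy metric. They combine the
Dvoretzky--Kiefer--Wolfowitz inequality with an argument in the spirit of
\citet{marshall1970}. Through the convex hull description, their result
points to the same rate in our noiseless setting. It assumes exactly
ordered scores and fixed class sizes, and does not treat the estimators
studied here.

\paragraph{Our contribution}

We use the threshold description to give a short proof of
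\eqref{eq:original} without the term $n^{-1/3}$ (Theorem~\ref{thm:main}).
We first express both metrics through one symmetric function, the smallest
cost-sensitive loss (Section~\ref{sec:clean}). We then show that its
average over the fitted labels is controlled by the maximum of a single
random walk (Section~\ref{sec:corrupted}). This settles BER, and applying
the same estimate twice settles AUC. We never bound the distance between
the fitted and clean labels, and we need neither a lower bound on the
estimated prior nor a case distinction on $n$. The threshold description is
proved directly, so the only results we import for the theorem are the
inequalities of \citet{hoeffding1963}.

\section{Optimal values from clean soft labels}
\label{sec:clean}

In this section, we put the two metrics in a common form. For
$s,t,w\in[0,1]$, define
\begin{align*}
  \ell(s,t,w)&\coloneqq s(1-t)(1-w)+t(1-s)w=s(1-t)+(t-s)w,\\
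  \kappa(s,t)&\coloneqq\min_{w\in[0,1]}\ell(s,t,w)
    =\min\{s(1-t),\,t(1-s)\}.
\end{align*}
Thus $\ell$ is the expected loss of the decision $w$ at posterior $s$ when
a false positive costs $t$ and a false negative costs $1-t$. The decision
$w=1$ is optimal if $s\ge t$, the decision $w=0$ is optimal if $s\le t$,
and the wrong one of the two costs an extra $|s-t|$. The function $\kappa$
is symmetric and $1$-Lipschitz in each argument, and
$0\le\kappa(s,t)\le t(1-t)\le\frac14$.

\begin{lemma}
  \label{lem:optimal}
  Let $\eta,\eta'$ be independent copies of $\eta(x)$, and put
  $v\coloneqq\theta(1-\theta)$, $a_\ber\coloneqq\E[\kappa(\eta,\theta)]$
  and $a_\auc\coloneqq\E[\kappa(\eta,\eta')]$. Then
  $a_\ber,a_\auc\in[0,v]$, and
  \[
    \ber^*=\frac{a_\ber}{2v},\qquad 1-\auc^*=\frac{a_\auc}{2v}.
  \]
\end{lemma}

For $\bm z\in[0,1]^n$, the sample versions of these expectations are
\[
  R_{\bm z}(t)\coloneqq\frac1n\sum_{i=1}^n\kappa(z_i,t),
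  \qquad
  U(\bm z)\coloneqq\frac{1}{n(n-1)}\sum_{i\ne j}\kappa(z_i,z_j).
\]

\begin{remark}
  Lemma~\ref{lem:optimal} is known \citep{clemencon2008,ushio2026};
  Appendix~\ref{app:clean} recalls why it holds. Reading AUC as an average
  of minimal cost-sensitive losses is an idea of \citet{hand2009}.
  \citet{sharma2026} study $R_{\bm z}(t)$ for clean soft labels.
\end{remark}

\section{Estimation from corrupted soft labels}
\label{sec:corrupted}

We now recall the model and estimators of \citet{ushio2026}. Along the way
we state the deterministic lemma behind our proof, and then we give the
error bounds. The proofs are in Appendix~\ref{app:corrupted}.

Let $n\ge2$, and let $\clean=(\eta_1,\dots,\eta_n)$ consist of independent
copies of $\eta(x)$. We observe only the pairs
$(\xi_i,y_i)\in[0,1]\times\{0,1\}$.

\begin{assumption}[Corruption model]
  \label{ass:model}
  Given $\clean$, the labels $y_i$ are independent with means $\eta_i$, and
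  one of the following holds for an unknown $f\colon[0,1]\to[0,1]$.
  \begin{enumerate}
    \item[(i)] \emph{Noiseless case.}
      $\xi_i=f(\eta_i)$ and $f$ is strictly increasing.\footnote{This is
      the sense in which \citet{ushio2026} use ``increasing'': their proof
      infers the order of the $\eta_i$ from that of the $\xi_i$.}
      We set $\rho\coloneqq0$.
    \item[(ii)] \emph{Noisy case.}
      $\xi_i=f(\eta_i)+\epsilon_i$, where $f$ is differentiable,
      $f'\ge\gamma>0$, $f(0)=0$ and $f(1)=1$. Given $\clean$, the variables
      $\epsilon_1,\dots,\epsilon_n,y_1,\dots,y_n$ are independent, and each
      $\epsilon_i$ has mean zero and variance at most $\sigma^2$.
      We set $\rho\coloneqq\sigma/\gamma$.
  \end{enumerate}
\end{assumption}

\paragraph{Isotonic regression}

Order the sample so that $\xi_{(1)}\le\dots\le\xi_{(n)}$, breaking ties by
index. The fit $\fit$ minimizes $\frac1n\sum_i(y_i-\widehat\eta_i)^2$ over
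real vectors with $\widehat\eta_{(1)}\le\dots\le\widehat\eta_{(n)}$. It
lies in $[0,1]^n$, since otherwise clipping would improve it. The next
lemma contains everything else that we need to know about $\fit$.

\begin{lemma}
  \label{lem:key}
  For any real numbers $u_1,\dots,u_n$ with $u_{(1)}\le\dots\le u_{(n)}$,
  let
  \[
    M\coloneqq\max_{j\le n}
      \Bigl|\frac1n\sum_{i\le j}(y_{(i)}-\eta_{(i)})\Bigr|,
    \qquad
    D\coloneqq\frac1n\sum_{i=1}^n|u_i-\eta_i|.
  \]
  Then $|R_{\fit}(t)-R_{\clean}(t)|\le2M+D$ for every $t\in[0,1]$.
\end{lemma}

\paragraph{Class prior and plug-in estimators}

Write $\clip_a^b(z)\coloneqq\min\{b,\max\{a,z\}\}$ and
$\bar y\coloneqq\frac1n\sum_iy_i$. For a constant $c\in(0,\frac12)$, let
$\tilde\theta\coloneqq\clip_{c/n}^{1-c/n}(\bar y)$ and
$\tilde v\coloneqq\tilde\theta(1-\tilde\theta)$. In our notation, the
estimators to which \eqref{eq:original} refers are
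\[
  \berhat\coloneqq\frac{R_{\fit}(\tilde\theta)}{2\tilde v}
  =\frac1{2n}\sum_{i=1}^n
    \min\Bigl\{\frac{\widehat\eta_i}{\tilde\theta},
               \frac{1-\widehat\eta_i}{1-\tilde\theta}\Bigr\},
  \qquad
  \auchat\coloneqq\clip_{1/2}^{1}\Bigl(1-\frac{U(\fit)}{2\tilde v}\Bigr).
\]

\paragraph{Estimation error bounds}

The following theorem implies \eqref{eq:original} for both metrics and
both corruption models.

\begin{theorem}
  \label{thm:main}
  Let Assumption~\ref{ass:model} hold and let $\delta\in(0,1)$. With
  probability at least $1-\delta$,
  \[
    \max\Bigl\{\bigl|\berhat-\ber^*\bigr|,\,
               \bigl|\auchat-\auc^*\bigr|\Bigr\}
    \le\frac{1}{\theta(1-\theta)}
      \left(\rho+5\sqrt{\frac{\log(5/\delta)}{n}}\right).
  \]
\end{theorem}

\paragraph{Severe class imbalance}

Using Bernstein's inequality in the same proof also improves the
dependence on $\theta$. This refinement is not needed for
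Theorem~\ref{thm:main}.

\begin{proposition}
  \label{prop:imbalance}
  There is an absolute constant $C$ such that, in the setting of
  Theorem~\ref{thm:main}, with probability at least $1-\delta$ both errors
  are at most
  \[
    C\left(\frac{\rho}{\theta(1-\theta)}
      +\sqrt{\frac{\log(12/\delta)}{\theta(1-\theta)\,n}}\right).
  \]
\end{proposition}

For $\rho=0$, this has the same order in $n$, $\theta$ and $\delta$ as the
bounds that \citet{ushio2026} prove for \emph{clean} soft labels with an
unknown prior.

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the error bounds for the isotonic estimators of
the optimal BER and AUC, and obtained the rate $n^{-1/2}$ in the process.
The estimators only require certain averages of the fitted labels to be
accurate, and those averages are governed by partial sums of the hard
labels.

Our analysis has two limitations. It does not improve the noise term
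$\sigma/\gamma$, and it relies on a total order of the soft labels, so it
does not extend directly to more than two classes. A natural next question
is how much smaller the noise term becomes under a margin condition on
$\eta(x)$.

\appendix

\section{Supplementary for Section~\ref{sec:clean}}
\label{app:clean}

\begin{proof}[Proof of Lemma~\ref{lem:optimal}]
Take $\eta=\eta(x)$ and $\eta'=\eta(x')$, where $x'$ is an independent copy
of $x$. Bayes' rule gives $2v\,\ber(h)=\E[\ell(\eta,\theta,h(x))]$. With
$w\coloneqq\I{g(x)>g(x')}+\frac12\I{g(x)=g(x')}$, it also gives
\[
  v\,(1-\auc(g))=\E[\eta(1-\eta')(1-w)]=\E[\eta'(1-\eta)w],
\]
where the second equality swaps $x$ and $x'$. Hence
$2v\,(1-\auc(g))=\E[\ell(\eta,\eta',w)]$. The choices $h=\I{\eta>\theta}$
and $g=\eta$ minimize the two integrands pointwise, which proves the
formulas. The bounds $a_\ber,a_\auc\le v$ follow from
$\kappa(s,t)\le s(1-t)$.
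\end{proof}

\section{Supplementary for Section~\ref{sec:corrupted}}
\label{app:corrupted}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Relabel the sample so that $(i)=i$, and fix $t$. For $0\le j\le n$, let
\[
  S_j(\bm z)\coloneqq\frac1n\sum_{i\le j}z_i,
  \qquad
  L_j(\bm z)\coloneqq\frac1n\sum_{i=1}^n\ell(z_i,t,\I{i>j}).
\]
So $L_j$ is the loss of the rule that predicts $1$ after position $j$.
Directly from the definitions,
\begin{equation}
  \label{eq:linear}
  L_j(\bm z)\ge R_{\bm z}(t),
  \qquad
  L_j(\bm y)-L_j(\bm z)=S_j(\bm y-\bm z)-t\,S_n(\bm y-\bm z).
\end{equation}

We start with the classical optimality conditions \citep{barlow1972}.
Subtracting $b>0$ from the first $j$ entries of $\fit$ preserves
monotonicity and changes the mean squared error by
$2b\,S_j(\bm y-\fit)+b^2j/n$. Letting $b\to0$ shows that
$S_j(\bm y-\fit)\ge0$. If $j\in\{0,n\}$ or
$\widehat\eta_j<\widehat\eta_{j+1}$, small negative $b$ is allowed as well,
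so $S_j(\bm y-\fit)=0$. By \eqref{eq:linear}, therefore,
$L_j(\bm y)\ge L_j(\fit)\ge R_{\fit}(t)$ for all $j$, and both inequalities
are equalities for $j=\#\{i:\widehat\eta_i\le t\}$. Thus
\begin{equation}
  \label{eq:threshold}
  R_{\fit}(t)=\min_jL_j(\bm y).
\end{equation}

Next, take $j=\#\{i:u_i\le t\}$, so that $\I{i>j}=\I{u_i>t}$. This decision
is optimal for $\eta_i$ unless $t$ lies between $\eta_i$ and $u_i$, and
then its extra cost is at most $|\eta_i-t|\le|\eta_i-u_i|$. Hence
\begin{equation}
  \label{eq:comparison}
  R_{\clean}(t)\le\min_jL_j(\clean)\le R_{\clean}(t)+D.
\end{equation}
Finally, \eqref{eq:linear} gives $|L_j(\bm y)-L_j(\clean)|\le2M$ for all
$j$, so the minima in \eqref{eq:threshold} and \eqref{eq:comparison} differ
by at most $2M$.
\end{proof}

\begin{remark}
Some implementations force tied $\xi_i$ to share a fitted value. The proof
covers them too: restrict $j$ to $0$, $n$ and the positions with
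$\xi_{(j)}<\xi_{(j+1)}$. Both choices of $j$ above are of this form when
$u_i$ is a function of $\xi_i$, as it will be below.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two inequalities from \citet[Sections~2 and~5]{hoeffding1963}. If
$Z_1,\dots,Z_n\in[0,1]$ are independent and $\alpha>0$, then
\begin{equation}
  \label{eq:hoeffding}
  \Prob\Bigl(\max_{j\le n}
    \Bigl|\frac1n\sum_{i\le j}(Z_i-\E Z_i)\Bigr|>\alpha\Bigr)
  \le2e^{-2n\alpha^2}.
\end{equation}
If they are also identically distributed, then, as the kernel of the
U-statistic $U$ takes values in $[0,\frac14]$,
\begin{equation}
  \label{eq:hoeffding-u}
  \Prob\bigl(|U(\bm Z)-\E U(\bm Z)|>\alpha\bigr)
  \le2e^{-32\lfloor n/2\rfloor\alpha^2}\le2e^{-2n\alpha^2}.
\end{equation}

\begin{proof}
As in \citet{ushio2026}, take $u_i\coloneqq f^{-1}(\xi_i)\in[0,1]$, which
satisfies $u_{(1)}\le\dots\le u_{(n)}$. In the noiseless case $u_i=\eta_i$.
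In the noisy case $|u_i-\eta_i|\le|\epsilon_i|/\gamma$ by the mean value
theorem. Either way, given $\clean$, the variables $|u_i-\eta_i|\in[0,1]$
are independent with means at most $\rho$.

Put $\alpha\coloneqq\sqrt{\log(5/\delta)/n}\ge\frac1{2n}$. Each of the five
inequalities
\begin{equation}
  \label{eq:event}
  \begin{gathered}
    M\le\alpha,\qquad D\le\rho+\alpha,\qquad|\bar y-\theta|\le\alpha,\\
    |R_{\clean}(\theta)-a_\ber|\le\alpha,\qquad|U(\clean)-a_\auc|\le\alpha
  \end{gathered}
\end{equation}
fails with probability at most $2e^{-2n\alpha^2}=2(\delta/5)^2\le\delta/5$.
For the first, apply \eqref{eq:hoeffding} given $(\clean,\bm\xi)$; this
fixes the ordering and leaves the $y_i$ independent with means $\eta_i$.
For the second, apply \eqref{eq:hoeffding} given $\clean$. The third and
fourth concern i.i.d.\ averages, and the fifth is \eqref{eq:hoeffding-u}.

Assume \eqref{eq:event} from now on. Lemma~\ref{lem:key} and
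$|\tilde\theta-\bar y|\le\frac1{2n}$ give
\begin{equation}
  \label{eq:uniform}
  \sup_{t\in[0,1]}|R_{\fit}(t)-R_{\clean}(t)|\le\rho+3\alpha,
  \qquad
  |\tilde v-v|\le|\tilde\theta-\theta|\le2\alpha.
\end{equation}

\textbf{BER case.}\quad
Since $R_{\fit}$ is $1$-Lipschitz,
\[
  |R_{\fit}(\tilde\theta)-a_\ber|
  \le|\tilde\theta-\theta|+|R_{\fit}(\theta)-R_{\clean}(\theta)|
    +|R_{\clean}(\theta)-a_\ber|
  \le\rho+6\alpha.
\]

\textbf{AUC case.}\quad
Replace the arguments of $\kappa$ one at a time:
\[
  \frac1{n^2}\sum_{i,j}\kappa(\widehat\eta_i,\widehat\eta_j),\qquad
  \frac1{n^2}\sum_{i,j}\kappa(\eta_i,\widehat\eta_j),\qquad
  \frac1{n^2}\sum_{i,j}\kappa(\eta_i,\eta_j).
\]
Each replacement changes the value by at most $\rho+3\alpha$. This follows
from \eqref{eq:uniform}, first at $t=\widehat\eta_j$ and then, by the
symmetry of $\kappa$, at $t=\eta_i$. The diagonal has weight $1/n$ and
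$\kappa\in[0,\frac14]$, so the first and last averages are within
$\frac1{4n}$ of $U(\fit)$ and $U(\clean)$, respectively. Hence
\[
  |U(\fit)-a_\auc|\le2(\rho+3\alpha)+\tfrac1{2n}+\alpha\le2\rho+8\alpha.
\]

\textbf{Normalization.}\quad
Let $(\widehat a,a)$ be either $(R_{\fit}(\tilde\theta),a_\ber)$ or
$(U(\fit),a_\auc)$, and let $r\coloneqq\min\{\widehat a/\tilde v,1\}$.
In the first case $\berhat=r/2$, because
$R_{\fit}(\tilde\theta)\le\tilde v$. In the second case $1-\auchat=r/2$.
By Lemma~\ref{lem:optimal}, the estimation error is $|rv-a|/(2v)$ in both.
Since $0\le r\le1$ and $a\le v$,
\[
  |rv-a|
  \le r\,|v-\tilde v|+\bigl|\min\{\widehat a,\tilde v\}-\min\{a,v\}\bigr|
  \le2\alpha+\max\{2\rho+8\alpha,\,2\alpha\}
  =2\rho+10\alpha.
\]
Both errors are thus at most $(\rho+5\alpha)/v$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:imbalance}}

We use the Bernstein forms of \eqref{eq:hoeffding} and
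\eqref{eq:hoeffding-u}. If the average variance of the $Z_i$ is at most $s$
and $\lambda>0$, the maximum in \eqref{eq:hoeffding} is at most
$\sqrt{2s\lambda/n}+2\lambda/n$ with probability at least $1-2e^{-\lambda}$
\citep{freedman1975}. For i.i.d.\ $Z_i$, the same holds for
$|U(\bm Z)-\E U(\bm Z)|$, with $\lfloor n/2\rfloor$ in place of $n$ and
with $s$ bounding the variance of $\kappa(Z_1,Z_2)$
\citep[Section~5]{hoeffding1963}.

\begin{proof}
Let $\lambda\coloneqq\log(12/\delta)$, $b\coloneqq\lambda/n$ and
$\beta\coloneqq\sqrt{vb}+b$. All implied constants are absolute. We apply
the bounds above six times, each time with failure probability at most
$\delta/6$.

The label $y$ has variance $v$. The variables $\kappa(\eta,\theta)$,
$\kappa(\eta,\eta')$ and $\eta(1-\eta)$ lie in $[0,1]$ and have means at
most $v$, so their variances are at most $v$ too. Hence $\bar y$,
$R_{\clean}(\theta)$, $U(\clean)$ and
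$s\coloneqq\frac1n\sum_i\eta_i(1-\eta_i)$ are all within $O(\beta)$ of
their means. In particular, $s=O(v+b)$. Given $(\clean,\bm\xi)$, the labels
have average variance $s$, so $M\le\sqrt{2sb}+2b=O(\beta)$. Given $\clean$,
each $|u_i-\eta_i|$ has mean and variance at most $\rho$, so
$D\le\rho+\sqrt{2\rho b}+2b\le2\rho+3b$.

Thus \eqref{eq:event} holds with $2\rho$ in place of $\rho$ and with some
$\alpha=O(\beta)$ satisfying $\alpha\ge\frac1{2n}$. The remainder of the
proof of Theorem~\ref{thm:main} used only these facts, so both errors are
$O(\rho/v+\sqrt{b/v}+b/v)$. If $b\le v$, the last term is at most
$\sqrt{b/v}$. If $b>v$, the claim holds because neither error can exceed
$\frac12$.
\end{proof}

\end{document}
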